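\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tO}{\widetilde O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\begin{document}
\title{Sampling the fully Bayesian Horseshoe fusion posterior\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study posterior computation in the normal sequence model with a Horseshoe prior on successive differences, a half-Cauchy prior on the global scale and an inverse gamma prior on the noise variance. For every data vector $y\in\mathbb R^n$, we show how to draw independent samples within total variation distance $\delta$ of the full posterior, and how to compute the marginal likelihood to relative error $\delta$. The cost, counted in real arithmetic operations and in expectation for the draws, is $n$ times a fixed power of $\log\{n(2+\|y\|_\infty)/\delta\}$. It includes the integration over both hyperparameters. In contrast, we give a bounded piecewise constant data set on which the usual Gibbs sampler, from certain starting points, needs exponentially many sweeps. With known hyperparameters, the algorithm applies to a class of normal scale mixtures with polynomial tails. It also applies to de-noising along a depth-first search of any connected graph. The power of the logarithm is large, so the contribution is a complexity theorem and not a practical implementation.
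\end{abstract}

\section{Introduction}

Signals that are constant over long stretches arise in genomics, geophysics and imaging. They are commonly modeled by
\begin{equation}\label{eq:model}
y_i=\theta_i+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma^2),\qquad i=1,\ldots,n,
\end{equation}
where most of the differences $\eta_j=\theta_j-\theta_{j-1}$ are zero or small. Much of the appeal of the fused lasso \citep{tib05} is that it can be computed in linear time. \cite{pad18} carried this speed over to arbitrary graphs by ordering the vertices along a depth-first search (DFS).

Bayesian fusion methods place a heavy-tailed prior on the differences, such as a $t$ prior \citep{song20} or the Horseshoe prior of \cite{car10}; see \cite{fau18}, \cite{kow19} and \cite{ban21}. \cite{ban21} proves contraction rates for a very small global scale. For practice he recommends a fully Bayesian version, in which the global scale $\tau$ and the variance $\sigma^2$ are learned from the data by Gibbs sampling. A sweep of this sampler takes linear time, but no bound is given on the number of sweeps. This leaves a basic question: can the full posterior be obtained at essentially the cost of the fused lasso?

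Existing methods do not answer it. For product partition models with fixed hyperparameters there are exact recursions of quadratic cost \citep{bar92,fea06}. They use the independence of the levels on different segments, which fails when the prior is placed on differences. Faster or more general schemes prune or merge mixture components \citep{sor71,fea11,yang26}, or put the state on a grid \citep{kit87}. The exact rejection sampler of \cite{chan26} is built from tangent envelopes, which rest on concavity. For Horseshoe Gibbs samplers in regression, geometric ergodicity is known \citep{joh20,bis22}, but this does not by itself bound the running time in terms of $n$.

The hyperparameters are a separate obstacle. Even for independent sparse means, the algorithm of \cite{erv21} takes $O(n^{3/2})$ steps, because it places one hyperparameter on a grid of order $\sqrt n$ points. A grid of that resolution for $(\tau,\sigma)$ has order $n$ points. A linear-time filter run at each of them would therefore still have quadratic total cost.

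We answer the question affirmatively, up to logarithmic factors and with no assumption on the data (Theorem~\ref{thm:main}). To our knowledge, this is the first subquadratic guarantee for this posterior. We also show that the Gibbs sampler can need exponential time, even if it is given a perfect sampler for everything other than $(\tau,\sigma)$ (Theorem~\ref{thm:gibbs}).

The proof rests on two facts about the likelihood of a block of $\ell$ consecutive observations. First, as a function of the two boundary values of the signal, it can be described to high relative accuracy by polylogarithmically many numbers. The reason is that a heavy-tailed prior lets the posterior shift a stretch of the signal at small cost. This confines every sharp feature of the likelihood to a few lines that can be read off from the data. Second, as a function of the two hyperparameters, it can be described by about $\ell$ numbers, because its logarithm is convex up to a quadratic term. Merging blocks along a binary tree then has nearly linear cost at each level.

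Several ingredients are borrowed. Composing filtering kernels along a tree is standard \citep{sar21}, and the graded meshes and hierarchical merging are in the spirit of the fast multipole method \citep{gre87}. Our treatment of the hyperparameters is a two-variable relative of the Newton polygon approximation of polynomials by \cite{imb23}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:comp} the algorithm. The main results are in Section~\ref{sec:theory}, and graphs are treated in Section~\ref{sec:graph}. Section~\ref{sec:disc} discusses limitations. Lemmas and proofs are collected in the Appendix.

We use the following notation. The $N(a,s^2)$ density at $z$ is $N(z;a,s^2)$. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the prior. For $n\ge2$ and $0<\delta<1/2$ we put
\[
L=\log\{n(2+\|y\|_\infty)/\delta\},
\]
and $\tO(a)$ means $O(aL^{k})$ for an absolute exponent $k$. A quantity is \emph{within $e^{\pm CL}$} if it lies in $[e^{-CL},e^{CL}]$. An \emph{operation} is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, or the generation of a uniform random number.

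\section{Bayesian modeling and prior specification}\label{sec:model}

We take the prior of \cite{ban21} without modification:
\begin{equation}\label{eq:prior}
\begin{gathered}
\theta_1\mid\sigma\sim N(0,\lambda_1^2\sigma^2),\qquad \eta_j\mid\lambda_j,\tau,\sigma\stackrel{ind}{\sim}N(0,\lambda_j^2\tau^2\sigma^2),\quad 2\le j\le n,\\
\lambda_2,\ldots,\lambda_n,\tau\stackrel{iid}{\sim}C^+(0,1),\qquad \sigma^2\sim IG(a_\sigma,b_\sigma).
\end{gathered}
\end{equation}
The numbers $\lambda_1,a_\sigma,b_\sigma>0$ are fixed. We write $\Pi(\cdot\mid y)$ for the posterior and $m(y)$ for the marginal density of the data. The Gibbs sampler of that paper adds inverse gamma auxiliary variables $\nu_j$ and $\xi$ as in \cite{mak16}. The full conditionals of $\tau^2$ and $\sigma^2$ are then inverse gamma, with shapes $n/2$ and $n+a_\sigma$.

We shall work with the parameters
\[
\beta=\sigma^{-2},\qquad u=\log(\tau\sigma),\qquad v=(u,\beta),\qquad \kappa_j=\lambda_j\tau\sigma .
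\]
Given $v$, the $\log\kappa_j$ are independent with density $t\mapsto1/\{\pi\cosh(t-u)\}$.

\section{Posterior computation}\label{sec:comp}

Enlarging $L$ by an additive constant, we may assume that it exceeds any given constant. The algorithm uses the values
\[
\varepsilon=e^{-L^3},\qquad M=L^4,\qquad W=L^2,\qquad d=\lceil L^5\rceil .
\]

\subsection{Windows and transfer kernels}

By Lemma~\ref{lem:trunc}, outside an event of posterior probability $\delta/4$ we have $|u|,|\log\beta|\le CL$ and $\min_j\kappa_j\ge\kappa_0$, where $\log(1/\kappa_0)=O(L)$. We discard all scales below $\kappa_0$ and cover this range of $v$ by $O(L^2)$ non-overlapping \emph{windows}, which are processed separately. When $\beta\in[2^k,2^{k+1}]$, we change units by multiplying $y,\theta,\sigma$ and the $\kappa$'s by $2^{k/2}$. A window is then a square $V_0=[u_0,u_0+1]\times[1,2]$. In the new units $|u_0|\le CL$ and $\|y\|_\infty\le e^{CL}$. If $\kappa_0$ is chosen small enough at the outset, also $e^{-CL}\le\kappa_0\le1$.

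Let $\mu_u$ be the prior law of $\kappa_j$ restricted to $[\kappa_0,\infty)$, without renormalization, and let
\[
g_u(z)=\int N(z;0,\kappa^2)\,\mu_u(d\kappa),\qquad \varphi_i(z)=e^{-\beta(z-y_i)^2/2}.
\]
We absorb the prior of $\theta_1$ into $\varphi_1$ by completing the square. This replaces $y_1$ by $y_1/\omega$ and the precision of $\varphi_1$ by $\omega\beta$, where $\omega=1+\lambda_1^{-2}$. The joint density of the data and $(\theta,v)$ on the window is then
\begin{equation}\label{eq:joint}
w(v)\prod_{i=1}^n\varphi_i(\theta_i)\prod_{j=2}^ng_u(\theta_j-\theta_{j-1}),\qquad
w(v)=\frac{c_0\,\beta^{\alpha}e^{-b'\beta}}{\cosh(u+\frac12\log\beta)},
\end{equation}
where $\alpha=(n-1)/2+a_\sigma$ and the numbers $c_0,b'$ are explicit.

For a block $I=[l,r]$ with $\ell=r-l\ge1$ edges, fix $\theta_l=x$ and $\theta_r=x'$ and define
\[
K_I(x,x';v)=\int\prod_{j=l+1}^{r}g_u(\theta_j-\theta_{j-1})\prod_{i=l+1}^{r-1}\varphi_i(\theta_i)\,d\theta_i,\qquad Z_I(v)=K_I(y_l,y_r;v).
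\]
For $l<m<r$,
\begin{equation}\label{eq:comp}
K_{[l,r]}(x,x';v)=\int K_{[l,m]}(x,z;v)\,\varphi_m(z)\,K_{[m,r]}(z,x';v)\,dz .
\end{equation}
Splitting $[1,n]$ repeatedly at $m=\lfloor(l+r)/2\rfloor$ gives a binary tree of blocks of depth at most $h_*=\lceil\log_2n\rceil$.

Let $s_0$ be the largest power of two not exceeding $1/(100h_*)$. Put $X_i^h=[y_i-W-2h,\,y_i+W+2h]$, and let $V_h$ be $V_0$ enlarged by $2hs_0$ on every side. For a block at depth $h$ we approximate $K_I$ on $X_l^h\times X_r^h\times V_h$. All values of $\beta$ that occur lie in $[1/2,3]$.

\subsection{Cells for the boundary values}

Let $\cC$ be the set of averages of the first $j$ interior observations of the block, for $j=1,2,4,\ldots$ with $j\le\ell-1$. Let $\cC'$ be the corresponding set for the last $j$ interior observations.

The \emph{mesh graded towards $\cC$} starts from unit intervals. It bisects an interval $J$ as long as $|J|>\kappa_0$ and $\operatorname{dist}(J,\cC)<3|J|$. We form three meshes: on $X_l^h$ graded towards $\cC$, on $X_r^h$ graded towards $\cC'$, and on $X_r^h-X_l^h$ graded towards $\{0\}$. Each has $\tO(1)$ intervals. A \emph{cell} is a polygon with nonempty interior of the form
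\[
\{(x,x')\in X_l^h\times X_r^h:\ x\in J,\ x'\in J',\ x'-x\in J''\},
\]
with one interval taken from each mesh. There are $\tO(1)$ cells, and they do not depend on $v\in V_h$.

Keeping only the constraints given by the two shortest of $J,J',J''$ yields a parallelogram $\Gamma$ that contains the cell. We identify $\Gamma$ with $[-1,1]^2$ by an affine map.

\subsection{Squares for the hyperparameters}

Put $f=\log Z_I$ and $F=f+\ell u^2/2$. Tile $V_h$ by squares whose side is the largest power of two not exceeding $\min(s_0,\ell^{-1/2})$. For a square with center $v_*$ and side $s$, let
\[
D_k=F(v_*+2se_k)+F(v_*-2se_k)-2F(v_*),\qquad k=1,2,
\]
where $e_1,e_2$ are the coordinate vectors. We compute these from values of $f$ with error at most $1/100$. If the computed $D_1+D_2$ exceeds $2$, we split the square into four and repeat. For each final square $R$, let $\Lambda_R$ be the affine function given by the computed value of $f$ at $v_*$ and its two computed central differences with step $2s$.

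\subsection{The algorithm}

\emph{Step 1: from the leaves to the root.} Consider a block at depth $h$. We can evaluate $K_I$ at any point of $X_l^{h+1}\times X_r^{h+1}\times V_{h+1}$ as follows. If $\ell=1$, we compute $g_u$ by quadrature. Otherwise we use \eqref{eq:comp} with $z$ restricted to $X_m^{h+1}$, with the stored approximations of the two children, and with a piecewise polynomial approximation of $\varphi_m$. Using these evaluations we build the squares. On each $\Gamma\times R$ we interpolate $K_Ie^{-\Lambda_R}$ at the tensor Chebyshev points of degree $d$. The interpolant times $e^{\Lambda_R}$ is stored as the approximation $\widetilde K_I$ on the product of the cell and $R$.

\emph{Step 2: the root.} In every window, we replace $w(v)\varphi_1(x)\widetilde K_{[1,n]}(x,x';v)\varphi_n(x')$ by a piecewise polynomial, as detailed in the proof of Theorem~\ref{thm:main}. The total integral over all windows is the estimate $\widehat m(y)$.

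\emph{Step 3: from the root to the leaves.} We draw a window and $(\theta_1,\theta_n,v)$ from the density of Step 2. Then, for each block $[l,r]$ whose end values have been drawn, we draw $\theta_m$ from the normalized piecewise polynomial integrand used in Step 1.

\section{Theoretical results}\label{sec:theory}

Our main result holds for each data vector. It does not require that the model be correct or that the signal be sparse.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with prior \eqref{eq:prior}. Let $n\ge2$, $y\in\mathbb R^n$ and $0<\delta<1/2$. Steps 1 and 2 are deterministic and take $\tO(n)$ operations. After them, the following hold.
\begin{enumerate}
\item[(i)] $|\widehat m(y)/m(y)-1|\le\delta$.
\item[(ii)] Each run of Step 3 takes $\tO(n)$ expected operations. It returns an independent draw of $(\theta,\tau,\sigma)$ whose law is within total variation distance $\delta$ of $\Pi(\cdot\mid y)$.
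\item[(iii)] For any given $i$, a draw of $(\theta_i,\tau,\sigma)$ with the same accuracy takes $\tO(1)$ expected operations.
\end{enumerate}
\end{theorem}

Since the data must be read, the cost is optimal up to the power of $L$. Taking $\delta=n^{-100}$, say, changes only the constant. Any statement about posterior probabilities, such as a contraction rate, passes to the output with additive error $\delta$.

When the hyperparameters are known, the particular form of the Horseshoe plays no role.

\begin{assumption}\label{as:g}
The density $g(z)=\int N(z;0,\kappa^2)\mu(d\kappa)$ satisfies the following, for some $\gamma>1/2$, $A\ge1$ and $0<\kappa_0\le1$.
\begin{enumerate}
\item[(i)] $A^{-1}\le(1+z^2)^\gamma g(z)\le A$ for all $z$.
\item[(ii)] The scales $\kappa<\kappa_0$ contribute at most a fraction $\delta/(8n)$ of $g(0)$.
\item[(iii)] The contribution $g^0(z)$ of the scales $\kappa\ge\kappa_0$ can be evaluated to relative error $e^{-k}$ at a cost polynomial in $k$, $\log(A/\kappa_0)$ and $\log(2+|z|)$.
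\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}
Let $\sigma=1$ be known, let $\theta_1\sim N(0,\lambda_1^2)$, and let the $\eta_j$ be independent with a density $g$ satisfying Assumption~\ref{as:g}. Then the conclusions of Theorem~\ref{thm:main} hold for $m(y)$ and the posterior of $\theta$, with $L=\log\{nA(2+\|y\|_\infty)/(\kappa_0\delta)\}$. The constants may depend on $\gamma$, and the exponent on the polynomial in Assumption~\ref{as:g}(iii).
\end{theorem}

This covers the $t$ prior of \cite{song20} with known $\sigma$, fixed degrees of freedom and scale $s$. For that prior, $A$ and $1/\kappa_0$ can be taken polynomial in $s^{\pm1}$ and $n/\delta$.

One might hope to handle unknown hyperparameters by alternating a sampler for fixed $(\tau,\sigma)$ with the usual conditional updates. The next result shows that this can fail.

\begin{theorem}\label{thm:gibbs}
Let $n$ be a multiple of $8$, and let $y$ consist of alternating runs of four $1$'s and four $-1$'s. Consider a Markov chain for the augmented posterior of Section~\ref{sec:model}. Suppose that each sweep draws $\tau^2$ once and $\sigma^2$ once from their full conditionals, and otherwise makes posterior-preserving moves that leave $(\tau,\sigma)$ unchanged. There are $\tau_1,c>0$ such that, for all large $n$, the set $\cA=\{\tau\le\tau_1,\ \sigma\ge1/2\}$ satisfies:
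\begin{enumerate}
\item[(i)] $\Pi(\cA\mid y)\le e^{-cn}$;
\item[(ii)] started from the posterior conditioned on $\cA$, the chain stays in $\cA$ for $T$ sweeps with probability at least $1-Te^{-cn}$.
\end{enumerate}
\end{theorem}

The sampler of \cite{ban21} is such a chain, and so is its blocked version with a joint update of $\theta$. Their worst-case mixing times are thus exponential in $n$ on data for which Theorem~\ref{thm:main} gives nearly linear time. Inside $\cA$, the chain treats the whole signal as noise.

\section{Signal de-noising over arbitrary graphs}\label{sec:graph}

For a connected graph $G=(V,E)$ on $n$ vertices, \cite{ban21} lists the vertices in DFS order and applies prior \eqref{eq:prior} to the resulting chain. He then pools the posteriors obtained from several roots. A search takes $O(|E|)$ steps, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}
For every connected graph, every $y$ and any $k$ DFS orders, preprocessing takes $O(k|E|)+\tO(kn)$ operations. After it, each independent draw within total variation distance $\delta$ of the pooled posterior takes $\tO(n)$ expected operations.
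\end{corollary}

For bounded $k$, this matches the cost of the DFS fused lasso up to logarithmic factors.

\section{Discussion}\label{sec:disc}

The Horseshoe fusion posterior can have modes separated by exponential barriers, yet it can be sampled in nearly linear time for every data set. Our parameters were chosen to keep the proof short, and they give a large exponent: each interpolant has about $L^{20}$ coefficients. We have not implemented the method, and we count real operations and not bit operations. Whether an adaptive low-degree version is competitive in practice remains open.

The proofs use Gaussian noise, first differences and a chain. They also use that there are only two global hyperparameters, since with three the counting argument of Lemma~\ref{lem:squares} gives only a quadratic bound. Higher-order differences, and priors placed on all edges of a graph, would need further ideas.

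\section*{Appendix}

\subsection*{Additional lemmas and proofs of results}

We use three standard facts about polynomials. For the first two, see \citet[Theorems 8.2 and 15.2]{tre13}.

\begin{enumerate}
\item[(P1)] If a function is holomorphic and bounded by $B$ on $\{|\Re t|\le2,\ |\Im t|\le1\}$, then its Chebyshev interpolant of degree $d$ has error at most $4B2^{-d}$ on $[-1,1]$.
\item[(P2)] Chebyshev interpolation of degree $d\ge2$ has operator norm at most $d$ in the supremum norm. Consider a function on $[-1,1]^k$, $k\le4$, that is within $a$ of a polynomial of degree $d$ on every segment parallel to an axis. Interpolating one variable at a time shows that its tensor interpolant, computed from values with error at most $a'$, has error at most $Cd^4(a+a')$.
\item[(P3)] A nonnegative polynomial of total degree $D\ge1$ on a convex body in $\mathbb R^k$ is at most $2(4D^2)^k$ times its mean. Indeed, by Markov's inequality on segments, it is at least half its maximum on the copy of the body shrunk by the factor $1/(4D^2)$ towards a maximizer.
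\end{enumerate}

Call a positive function on a box \emph{tame} if, in each coordinate, it extends holomorphically to the rectangle in (P1), with modulus at most $e^{CM}$ times its minimum on the box. By (P1) and (P2), its interpolant has relative error at most $\varepsilon$.

Put $t_j=\tau\lambda_j$, and let $w_j\in\mathbb R^n$ be the indicator of $\{j,\ldots,n\}$. Given $t$ and $\sigma$, we have $y\sim N(0,\sigma^2\Omega_t)$, where
\[
\Omega_t=I_n+\lambda_1^2w_1w_1^T+\sum_{j=2}^nt_j^2w_jw_j^T .
\]
We write $Q_t=y^T\Omega_t^{-1}y$, which lies in $[0,\|y\|_2^2]$.

\begin{lemma}\label{lem:trunc}
With posterior probability at least $1-\delta/4$, we have $|u|\le CL$, $|\log\beta|\le CL$ and $\min_j\kappa_j\ge e^{-CL}$.
\end{lemma}

\begin{proof}
Given $(t,\tau,y)$, the law of $\beta$ is gamma with shape $n/2+a_\sigma\ge1$ and rate $b_\sigma+Q_t/2$. Hence $\Pi(\beta>x\mid y)\le Cn/x$ and $\Pi(\beta<x\mid y)\le(b_\sigma+\|y\|_2^2)x$.

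With $\sigma$ integrated out, the likelihood of $t$ is proportional to
\[
\cL(t)=(\det\Omega_t)^{-1/2}(b_\sigma+Q_t/2)^{-n/2-a_\sigma}.
\]
Let $\cL_\tau$ be its prior mean given $\tau$. Suppose that $t$ and $t'$ differ only in coordinates where both are at most $n^{-2}$. Then $\|\Omega_t-\Omega_{t'}\|\le n^{-2}$, so $\Omega_t\preceq(1+n^{-2})\Omega_{t'}$ and conversely. Therefore
\begin{equation}\label{eq:insens}
\cL(t)\le C\cL(t').
\end{equation}

\emph{Small $\tau$.} Let $\tau\le\tau'\le n^{-3}$. By \eqref{eq:insens}, we may set all $t_j\le n^{-2}$ to zero at the cost of a constant factor. The resulting atom at zero has mass at least $1-1/n$ under $\tau'$. The density $2\tau/\{\pi(\tau^2+t^2)\}$ increases in $\tau$ as long as $\tau\le t$. Hence $\cL_\tau\le C\cL_{\tau'}$, and $\Pi(\tau\le x\mid y)\le Cn^3x$ for $x\le n^{-3}/2$.

\emph{Large $\tau$.} Writing $\det\Omega_t$ as a product of successive conditional variances gives $\det\Omega_t\ge\prod_j(1+t_j^2)\ge\prod_jt_j$. Since $E\lambda_j^{-1/2}<\infty$, we get $\cL_\tau\le C^n\tau^{-(n-1)/2}$. With prior probability at least $2^{-n}$ all $t_j$ are at most $1$, and then $\cL(t)\ge e^{-CnL}$. So $\Pi(\tau\ge x\mid y)\le e^{CnL}x^{-(n-1)/2}$.

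\emph{Small $t_j$.} Condition on $y$, $\tau$ and the other coordinates of $t$. By \eqref{eq:insens}, for $x\le n^{-2}$ the probability of $t_j\le x$ is at most $C$ times the ratio of the prior probabilities of $[0,x]$ and $[0,n^{-2}]$. This ratio is at most $2x/\min(\tau,n^{-2})$.

Choose each threshold of the form $e^{\pm CL}$ and take a union bound.
\end{proof}

From now on we work in one window. The density of $\mu_u$ on $[\kappa_0,\infty)$ is $(1+\kappa^2)^{-1}$ times a factor within $e^{\pm CL}$. Thus $g_u(z)\le e^{CL}\min(1,z^{-2})$. Integrating over $1+|z|\le\kappa\le2(1+|z|)$ gives a matching lower bound. So, with $\gamma=1$,
\begin{equation}\label{eq:tail}
e^{-CL}\le(1+z^2)^\gamma g_u(z)\le e^{CL},\qquad\text{and hence}\qquad g_u(z+a)\le e^{CL}(1+a^2)^\gamma g_u(z).
\end{equation}
We carry the exponent $\gamma$ along for use in Theorem~\ref{thm:general}. Applying \eqref{eq:tail} to the first and last edges of a block gives
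\begin{equation}\label{eq:temp}
K_I(x+a,x'+a';v)\le e^{CL}(1+a^2)^\gamma(1+a'^2)^\gamma K_I(x,x';v).
\end{equation}
In particular, $K_I/Z_I$ is within $e^{\pm CL}$ whenever $|x-y_l|,|x'-y_r|\le3W$.

We also use the following elementary bound. Let $T$ have density proportional to $\psi(t)e^{-t^2/2}$, where $|\log\{\psi(t)/\psi(0)\}|\le CL+C\log(1+t^2)$. Then
\begin{equation}\label{eq:tilt}
P(|T|>s)\le e^{CL-s^2/4}\quad\text{for all }s>0,\qquad ET^2\le CL .
\end{equation}

Fix $v$ and a block, and relabel its sites as $0,\ldots,\ell$. Then
\[
K_I(x,x')=\int K_\kappa(x,x')\prod_{j=1}^\ell\mu_u(d\kappa_j),
\]
where $K_\kappa$ is defined like $K_I$ with $N(\cdot\,;0,\kappa_j^2)$ on edge $j$. Let $\PP_{x,x'}$ be the probability law of $\kappa$ obtained by normalizing this integrand. The function $-2\log K_\kappa$ is a quadratic polynomial in $(x,x')$, with quadratic part
\[
\cH(a,a')=\min\Big\{\beta\sum_{i=1}^{\ell-1}b_i^2+\sum_{j=1}^\ell\frac{(b_j-b_{j-1})^2}{\kappa_j^2}:\ b_0=a,\ b_\ell=a'\Big\}.
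\]
Put $p=\cH(1,0)$, $q=\cH(0,1)$ and $S_j=\kappa_1^2+\cdots+\kappa_j^2$. We test the minimum with a constant vector, with the indicator of an endpoint, and with $b_i=(1-S_i/S_j)_+$, where $S_0=0$. This gives
\begin{equation}\label{eq:cond}
\cH(1,1)\le3\ell,\qquad p,q\le\kappa_0^{-2},\qquad p\le3j+1/S_j\quad(1\le j\le\ell).
\end{equation}
Let $\rho(x)=\min\{1,\operatorname{dist}(x,\cC)\}$ and $\rho'(x')=\min\{1,\operatorname{dist}(x',\cC')\}$, where the distance to the empty set is infinite.

The next lemma is the key step. It shows that sharply peaked components $K_\kappa$ matter only near the lines $x\in\cC$, $x'\in\cC'$ and $x=x'$.

\begin{lemma}\label{lem:local}
Let $|x-y_0|,|x'-y_\ell|\le3W$. Outside a set of $\PP_{x,x'}$-probability at most $e^{CL-M/8}$,
\begin{enumerate}
\item[(i)] $\min(p,\ell)\rho(x)^2\le96M$ and $\min(q,\ell)\rho'(x')^2\le96M$;
\item[(ii)] if $p>12\ell$, then $p(x-x')^2\le12M$.
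\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le\ell-1$, let $\QQ_j$ be the probability law of $(\kappa_i,\theta_i)_{i\le j}$ proportional to
\[
\prod_{i=1}^jN(\theta_i-\theta_{i-1};0,\kappa_i^2)\,\varphi_i(\theta_i)\,d\theta_i\,\mu_u(d\kappa_i),\qquad\theta_0=x .
\]
This is the posterior for the first $j$ sites with the right end left free. Put $T_k=\sum_{i=k}^j(y_i-\theta_i)$ for $1\le k\le j$.

Integrate out $\kappa$ and condition on all increments except $\eta_k$. Changing $\eta_k$ shifts $\theta_k,\ldots,\theta_j$ together, so its conditional density is proportional to
\[
g_u(\eta_k)\exp\{-\beta T_k^2/(2(j-k+1))\}.
\]
By \eqref{eq:tail}, the bound \eqref{eq:tilt} applies to $T_k\{\beta/(j-k+1)\}^{1/2}$. Hence $\QQ_j(|T_k|>\sqrt{2Mj})\le e^{CL-M/4}$.

Given $\kappa$, the vector $\theta$ is Gaussian under $\QQ_j$. Denote its conditional means by hats. If $|\widehat T_k|$ exceeds a threshold, then so does $|T_k|$, with conditional probability at least $1/2$. So the event
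\[
B_j=\Big\{\max_{k\le j}|\widehat T_k|>\sqrt{2Mj}\Big\},
\]
which depends only on $\kappa_1,\ldots,\kappa_j$, has $\QQ_j(B_j)\le e^{CL-M/4}$.

On these coordinates, $\PP_{x,x'}$ is obtained by reweighting $\QQ_j$ with $K_{[j,\ell]}(\theta_j,x')$. Divide this weight by its value at $\theta_j=y_j$. By \eqref{eq:temp}, the result lies between $e^{-CL}(1+T_j^2)^{-\gamma}$ and $e^{CL}(1+T_j^2)^{\gamma}$. By \eqref{eq:tilt}, its mean is at least $e^{-CL}$ and its second moment is at most $e^{CL}$. The Cauchy--Schwarz inequality gives $\PP_{x,x'}(B_j)\le e^{CL-M/8}$. We exclude all the events $B_j$, and their mirror images at the right end of the block.

The normal equations for the Gaussian mean are $\widehat\eta_k=\beta\kappa_k^2\widehat T_k$. Also, with $\bar y_j=(y_1+\cdots+y_j)/j$, the average of $\widehat\theta_1,\ldots,\widehat\theta_j$ is $\bar y_j-\widehat T_1/j$. Outside $B_j$ we therefore have
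\begin{equation}\label{eq:flat}
\max_{i\le j}|\widehat\theta_i-x|\le3S_j\sqrt{2Mj},\qquad|x-\bar y_j|\le3S_j\sqrt{2Mj}+\sqrt{2M/j}.
\end{equation}

(i) The first bound is trivial if $\min(p,\ell)\le12$. Otherwise let $j$ be the largest power of two not exceeding $\min(p,\ell)/6$. Then $\bar y_j\in\cC$, and \eqref{eq:cond} gives $S_j\le1/(3j)$. By \eqref{eq:flat}, $\rho(x)^2\le8M/j\le96M/\min(p,\ell)$. The second bound follows by symmetry.

(ii) If $p>12\ell$, then \eqref{eq:cond} gives $S_\ell\le4/(3p)\le1/(9\ell)$. Take $j=\ell-1$. When $\ell=1$, take $\QQ_0$ to be trivial, with $\widehat\theta_0=x$. By \eqref{eq:flat}, $|\widehat\theta_j-x|\le\sqrt{2MS_\ell}$. Let $s_j^2\le S_j$ be the conditional variance of $\theta_j$ under $\QQ_j$. Then
\[
\PP_{x,x'}(d\kappa)=\frac{N(x';\widehat\theta_j,s_j^2+\kappa_\ell^2)}{E_{\QQ_j}g_u(x'-\theta_j)}\ \QQ_j(d\kappa_1,\ldots,d\kappa_j)\,\mu_u(d\kappa_\ell).
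\]
The denominator is at least $e^{-CL}$, by \eqref{eq:tail}, \eqref{eq:tilt} and $\|y\|_\infty\le e^{CL}$. If $|x-x'|>3\sqrt{MS_\ell}$, then $|x'-\widehat\theta_j|>\sqrt{MS_\ell}$, and the numerator is at most $\kappa_0^{-1}e^{-M/2}$. Such $\kappa$ have probability at most $e^{CL-M/2}$. For the remaining $\kappa$, we have $p(x-x')^2\le9MpS_\ell\le12M$.
\end{proof}

\begin{lemma}\label{lem:cells}
For every $v\in V_h$ and every parallelogram $\Gamma$, the kernel $K_I$ is within $\varepsilon Z_I(v)$ of a polynomial of degree $d$ on each segment of $\Gamma$ parallel to one of its axes.
\end{lemma}

\begin{proof}
Each of $x$, $x'$ and $x'-x$ is, up to sign, a sum or difference of the other two. So on $\Gamma$ they lie within distances $2|J|$, $2|J'|$ and $2|J''|$ of $J$, $J'$ and $J''$ respectively. For the same reason, a unit step $(a,a')$ along an axis of $\Gamma$ satisfies
\[
|a|\le|J|,\qquad|a'|\le|J'|,\qquad|a'-a|\le|J''| .
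\]

Let $(x,x')\in\Gamma$, and let $\kappa$ satisfy (i) and (ii) of Lemma~\ref{lem:local} at this point. By construction of the mesh, either $|J|\le\kappa_0$ or $|J|\le\rho(x)$. The same alternative holds for $J'$ with $\rho'(x')$, and for $J''$ with $|x-x'|$. Using $p,q\le\kappa_0^{-2}$, we obtain
\[
\min(p,\ell)a^2\le96M,\qquad\min(q,\ell)a'^2\le96M,\qquad p(a-a')^2\le12M\ \text{ if }p>12\ell .
\]
Since $\cH^{1/2}$ is a seminorm, \eqref{eq:cond} gives $|\sqrt p-\sqrt q|\le\sqrt{3\ell}$. If $p\le12\ell$, then $q\le27\ell$, and we use $\cH(a,a')\le2pa^2+2qa'^2$. If $p>12\ell$, then $q>3\ell$, and we use $\cH(a,a')\le6\ell a'^2+2p(a-a')^2$. In both cases $\cH(a,a')\le C_0M$ for an absolute constant $C_0$.

Let $K^*$ be the part of the mixture $K_I$ coming from those $\kappa$ with $\cH\le C_0M$ on both axis steps. This set of $\kappa$ does not depend on the point of $\Gamma$. By Lemma~\ref{lem:local} and \eqref{eq:temp},
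\[
0\le K_I-K^*\le e^{CL-M/8}Z_I\quad\text{on }\Gamma .
\]
Along an axis, $|K_\kappa(t+\mathrm i\zeta)|=K_\kappa(t)e^{\cH(a,a')\zeta^2/2}$. So $K^*$ is entire in $t$, and it is bounded by $e^{CM}Z_I$ on the rectangle in (P1). The approximation error is at most $(e^{CL-M/8}+4e^{CM}2^{-d})Z_I\le\varepsilon Z_I$.
\end{proof}

\begin{lemma}\label{lem:squares}
A block with $\ell$ edges has $\tO(\ell)$ squares, including those that are split. For each final square $R$, we have $|\log Z_I-\Lambda_R|\le C$ on the concentric square of twice the side. Moreover, for $(x,x')\in\Gamma$, the function $K_Ie^{-\Lambda_R}$ is within $\varepsilon$ of a polynomial of degree $d$ on each segment of $R$ parallel to an axis.
\end{lemma}

\begin{proof}
For fixed $x,x'$, the kernel $K_I$ is the integral of
\begin{equation}\label{eq:laplace}
\exp\Big\{-\frac\beta2\sum_{i=1}^{\ell-1}(y_i-\theta_i)^2\Big\}\prod_{j=1}^\ell\frac1{\cosh(\log\kappa_j-u)}
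\end{equation}
against a positive measure on $(\theta,\kappa)$ that does not depend on $v$. Since $u^2/2-\log\cosh(t-u)$ is convex in $u$, H\"older's inequality shows that $F$ is convex.

Differentiating \eqref{eq:laplace} gives $|\partial_uf|\le\ell$ and $|\partial_\beta f|=\frac12\sum_iE(y_i-\theta_i)^2$, where the expectation is under the normalized integrand. Apply \eqref{eq:tilt} to each $\theta_i$ given its neighbors. This gives $|\partial_\beta f|\le CL\ell$. As $|u|\le CL$, we conclude that $\|\nabla F\|\le G:=CL\ell$.

Consider all squares of side $s$ in the grid on $V_h$. The numbers $D_1,D_2$ are nonnegative by convexity. Along a row, the sum of the $D_1$ telescopes to four increments of $F$ over steps $2s$, so it is at most $8sG$. There are at most $2/s$ rows. The same argument applies to $D_2$ and columns, so
\[
\sum(D_1+D_2)\le32G .
\]
A square that is split has true value $D_1+D_2>1$. So at most $32G$ squares are split at each scale. None is split when $s<1/(8G)$, which leaves $O(L)$ scales. There are $O(\ell+h_*^2)$ initial squares. This proves the count.

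On a final square, the true value of $D_1+D_2$ is at most $3$. Subtract from $F$ its tangent plane at $v_*$. The difference is nonnegative and convex, and it is at most $3$ at the four points $v_*\pm2se_k$. It is therefore at most $3$ on their convex hull, which contains the doubled square. Since $\ell s^2\le1$, the function $f$ is within $5$ of an affine function on this hull. The five computed values determine that affine function up to $O(1)$ there. This proves the bound on $\log Z_I-\Lambda_R$.

Finally, for real $t$ and $|\zeta|\le1$,
\[
|\cosh(t+\mathrm i\zeta)|\ge\cosh t\,\cos\zeta\ge e^{-\zeta^2}\cosh t .
\]
By \eqref{eq:laplace}, $K_I$ is holomorphic in $u$ and in $\beta$. Adding $\mathrm i\zeta$ to $u$ multiplies its modulus by at most $e^{\ell\zeta^2}$, and adding $\mathrm i\zeta$ to $\beta$ does not increase it. Neither changes $|e^{-\Lambda_R}|$. As $\ell s^2\le1$, the function $K_Ie^{-\Lambda_R}$ is bounded by $e^{CL}$ on the rectangle in (P1), in either coordinate of $R$. Now apply (P1).
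\end{proof}

\begin{lemma}\label{lem:step1}
Step 1 takes $\tO(n)$ operations, and $|\widetilde K_I/K_I-1|\le\varepsilon^{1/2}$ on the domain of every block.
\end{lemma}

\begin{proof}
Let $\varepsilon_h$ bound the relative error at depth $h$, and argue by induction from the leaves. Every point at which a block of depth $h$ needs a value lies in $X_l^{h+1}\times X_r^{h+1}\times V_{h+1}$. Indeed, the parallelograms extend at most $2$ beyond $X_l^h\times X_r^h$, and the test points at most $2s_0$ beyond $V_h$.

At a leaf we need
\[
g_u(z)=\int_{\log\kappa_0}^\infty\frac{N(z;0,e^{2t})}{\pi\cosh(t-u)}\,dt,
\]
which is at least $e^{-CL}$. The range $t>M$ contributes at most $e^{-M}$. The integrand is holomorphic and bounded by $C/\kappa_0$ for $\Re t\ge\log\kappa_0-1$ and $|\Im t|\le\pi/4$. By (P1) on intervals of length at most one, $\tO(1)$ operations give relative error $\varepsilon$.

At any other block, \eqref{eq:temp} and \eqref{eq:tilt} show that restricting \eqref{eq:comp} to $X_m^{h+1}$ causes a relative error of at most $e^{CL-W^2/8}\le\varepsilon$. The function $\varphi_m$ is tame on unit intervals there. For fixed $(x,x',v)$, the approximate integrand is a piecewise polynomial in $z$ with $\tO(1)$ pieces of degree $O(d)$. The squares containing $v$ are found by binary search. So one evaluation takes $\tO(1)$ operations. Since all factors are positive, it has relative error at most $C(\varepsilon_{h+1}+\varepsilon)$.

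On $\Gamma\times R$, the function $K_Ie^{-\Lambda_R}$ is within $e^{\pm CL}$. Lemmas~\ref{lem:cells} and~\ref{lem:squares} and (P2) now give
\[
\varepsilon_h\le e^{CL}(\varepsilon_{h+1}+\varepsilon).
\]
There are $O(L)$ levels, so $\varepsilon_h\le e^{CL^2}\varepsilon\le\varepsilon^{1/2}$ throughout. In particular, the values of $f$ used to build the squares have the required accuracy.

A block needs $\tO(1)$ evaluations for each of its $\tO(\ell)$ squares. The lengths of the blocks at a given depth sum to less than $n$, and there are $O(L^2)$ windows. The total cost is $\tO(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:joint}, the unnormalized density of $(\theta_1,\theta_n,v)$ on a window is
\[
w(v)\,\varphi_1(x)\,K_{[1,n]}(x,x';v)\,\varphi_n(x').
\]
By \eqref{eq:temp} and \eqref{eq:tilt}, restricting it to $X_1^0\times X_n^0$ removes a fraction at most $\varepsilon$ of its mass.

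We first carry out Step 2. Fix a root square $R$, with side $s$. Let $\Lambda'$ be the sum of $\Lambda_R$ and the tangent of $\alpha\log\beta-b'\beta$ at the center of $R$, and write $we^{\Lambda_R}=w_1e^{\Lambda'}$. Since $\alpha s^2\le C$ and $s\le1/100$, the function $w_1$ is tame and varies by a bounded factor on $R$. Thus the marginal density of $v$ on $R$ is $e^{\Lambda'}$ times a function that varies by a factor of at most $e^{CL}$.

The slopes of $\Lambda'$ may be large. In each coordinate, we keep only the subinterval on which the corresponding linear term is within $M$ of its maximum. This removes a fraction at most $e^{CL-M}$ of the mass of $R$. On the product of the remaining rectangle with $J\times J'$, the function $w_1e^{\Lambda'}\varphi_1\varphi_n$ is tame, because $W^2=M$. We replace it by its interpolant.

Together with Lemma~\ref{lem:step1}, this gives a positive piecewise polynomial with relative error at most $C\varepsilon^{1/2}$ on the retained region. It has degree $O(d)$ and $\tO(n)$ pieces, each the product of a convex polygon and a rectangle. Each piece is integrated exactly in $\tO(1)$ operations. The sum over all windows approximates, to relative error $C\varepsilon^{1/2}$, the product of $m(y)$ and the posterior probability of the event retained in Section~\ref{sec:comp}. That probability is at least $1-\delta/4$, which proves (i).

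In Step 3, we select a piece by binary search in the stored cumulative masses. We then sample from it by rejection with uniform proposals. By (P3), this is exact for the polynomial density and takes $\tO(1)$ expected operations.

Under \eqref{eq:joint}, condition on $v$ and on the values drawn before a block $[l,r]$ is split. By the Markov property, $\theta_m$ has density proportional to the integrand of \eqref{eq:comp}. The algorithm's end values lie in the domains of the children, since the intervals $X_i^h$ increase with $h$. So the proof of Lemma~\ref{lem:step1} shows that the density used for $\theta_m$ is within total variation distance $C\varepsilon^{1/2}$ of the true one. It is sampled in $\tO(1)$ expected operations, again by (P3).

Coupling the successive draws bounds the total error by $\delta/4+Cn\varepsilon^{1/2}\le\delta$. We undo the change of units and set $\sigma=\beta^{-1/2}$ and $\tau=e^u/\sigma$. This proves (ii). For (iii), we split only the $O(\log n)$ blocks that contain $i$ in their interior.
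\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Comparing the exponents of the normal densities gives
\[
(g-g^0)(z)\le e^{-z^2/(2\kappa_0^2)}(g-g^0)(0),\qquad g^0(z)\ge e^{-z^2/(2\kappa_0^2)}g^0(0).
\]
By Assumption~\ref{as:g}(ii), it follows that $\{1-\delta/(8n)\}g\le g^0\le g$ everywhere. Replacing $g$ by $g^0$ therefore removes a fraction at most $\delta/8$ of the posterior mass. The function $g^0$ satisfies \eqref{eq:tail}. Lemmas~\ref{lem:local} and~\ref{lem:cells} used only \eqref{eq:tail} and the fact that the mixing measure is a sub-probability on $[\kappa_0,\infty)$. We run the algorithm with $\beta=1$, with no windows or squares, and with $\log Z_I$ (as computed) in place of $\Lambda_R$. The leaves are evaluated by Assumption~\ref{as:g}(iii). The proofs of Lemma~\ref{lem:step1} and Theorem~\ref{thm:main} then apply with the variable $v$ omitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
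We return to the original units. The posterior of $(\tau,\beta)$ is proportional to its prior times
\[
H(\tau,\beta)=E_\tau\big[\beta^{n/2}(\det\Omega_t)^{-1/2}e^{-\beta Q_t/2}\big],
\]
where $E_\tau$ is the prior expectation over $t$. We call the prior integral of $H$ over a set its \emph{mass}.

\emph{Upper bound on $H$.} We have $Q_t\ge2b^Ty-b^T\Omega_tb$ for every vector $b$. Take $b=y$ on each period of length $8$ in which all $t_j\le1$, and $b=0$ on the other periods. Then $w_1^Tb=0$. Also $|w_j^Tb|\le4$, and $w_j^Tb=0$ when $j$ lies in one of the other periods. Hence
\[
Q_t\ge n-16U,\qquad U=\sum_j\min(t_j^2,1).
\]
Since $E_\tau\min(t_j^2,1)\le2\tau$, we have $E_\tau e^{64U}\le e^{Cn\tau}$. By the Cauchy--Schwarz inequality, for $\beta\le4$,
\begin{equation}\label{eq:upper}
H(\tau,\beta)\le(\beta e^{-\beta})^{n/2}e^{Cn\tau}\big\{E_\tau(\det\Omega_t)^{-1}\big\}^{1/2}.
\end{equation}

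For small $\tau$, put $k=\lceil\tau^{-2/3}\rceil$ and take $\lfloor n/(3k)\rfloor$ disjoint groups of $3k$ consecutive sites. In each group, form the unit vector proportional to the indicator of the last third minus that of the first third. These vectors are orthonormal. The compression of $\Omega_t$ to them is diagonal, with entries at least $1+(k/2)\sum t_j^2$, where the sum is over the middle third. Since $\Omega_t\succeq I_n$, eigenvalue interlacing shows that $\det\Omega_t$ is at least the product of these entries.

As $\tau k^{3/2}\ge1$, each middle third independently contains some $t_j\ge k^{-1/2}$ with probability at least $c$. So
\[
E_\tau(\det\Omega_t)^{-1}\le\exp\{-c\lfloor n/(3k)\rfloor\}.
\]
For small $\tau$, the exponent $n\tau^{2/3}$ dominates the exponent $n\tau$ in \eqref{eq:upper}. Also $\beta e^{-\beta}\le e^{-1}$, with strict inequality at $\beta=4$. We can thus fix a small $\tau_1$ such that, for large $n$, the set $\cA=\{\tau\le\tau_1,\beta\le4\}$ has mass at most $e^{-n/4}$ and
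\begin{equation}\label{eq:wall}
H\le e^{-n/2-cn}\quad\text{on }\{\tau=\tau_1,\ \beta\le4\}\cup\{\tau\le\tau_1,\ \beta=4\}.
\end{equation}

\emph{Lower bounds on mass.} Restrict to $\tau\le n^{-3}$, all $t_j\le n^{-2}$ and $1\le\beta\le1+1/n$. There $\det\Omega_t\le Cn$ and $Q_t\le n$. So $\cA$ has mass at least $n^{-5}e^{-n/2}$ for large $n$.

Next, let $B\ge4$ and restrict to $\tau\in[1,2]$ and $\beta\in[B,2B]$. Require $t_j\in[\sqrt B,2\sqrt B]$ at the jumps of $y$, of which there are fewer than $n/4$, and $t_j\le1$ elsewhere. Given $\tau$, this has probability at least $c^nB^{-n/8}$. On this event,
\[
\det\Omega_t\le C\prod_j(2+t_j^2)\le C^nB^{n/4},\qquad
Q_t\le\frac{y_1^2}{\lambda_1^2}+\sum_j\frac{(y_j-y_{j-1})^2}{t_j^2}\le\lambda_1^{-2}+\frac nB .
\]
The total mass is therefore at least $c_B(cB^{1/4})^n$, where $c_B>0$ depends on $B$ but $c$ does not. Taking $B$ large proves (i).

\emph{Escape from $\cA$.} Only the updates of $\tau$ and $\beta$ can leave $\cA$. The full conditionals of $\log\tau$ and $\log\beta$ are log-concave with bounded variance. A log-concave density $\phi$ on the line, with distribution function $\Phi$ and variance $s^2$, satisfies $\min(\Phi,1-\Phi)\le Cs\phi$ \citep{bob99}.

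In stationarity, the old and new values in an update are conditionally independent with the same law. So the update crosses a threshold upwards with conditional probability $\Phi(1-\Phi)\le C\phi$, evaluated at that threshold. Now average over the other variables. The stationary probability of leaving $\cA$ in one update is at most $C$ times the integral of the posterior density of $(\log\tau,\log\beta)$ over the corresponding face in \eqref{eq:wall}. By \eqref{eq:wall} and the lower bound on the mass of $\cA$, this is at most $Cn^5e^{-cn}\Pi(\cA\mid y)$.

The chain started from the posterior conditioned on $\cA$ has, at all times, a law bounded by $\Pi(\cdot\mid y)/\Pi(\cA\mid y)$. A union bound over the $2T$ updates proves (ii).
\end{proof}

\end{document}
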